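\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\Ex}{\mathbb E}
\newcommand{\pl}{{+}}
\newcommand{\mi}{{-}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Low-Rate Polar Codes Can Have Many Affine Automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine automorphisms that matter for permutation decoding of a polar code come from the diagonal blocks of a block lower-triangular group. Ivanov and Urbanke showed that these blocks cannot grow with the length $n$ when Arikan's construction is used at the capacity of a fixed channel.

We study how far this extends to smaller dimensions and find a phase transition. Fix any binary memoryless symmetric channel with capacity in $(0,1)$ and any $0<\gamma\le0.883$. Lowering the dimension $n^\gamma$ by a vanishing fraction gives a polar code with a block of size $\Omega(\log n)$, whose automorphisms yield $2^{\Omega(\log^2n)}$ different successive cancellation decoders. Conversely, for almost every erasure, binary symmetric or Gaussian channel, all long polar codes of dimension at least $n^{0.919}$ and rate at most a constant below capacity have blocks of size at most five.
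\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of binary memoryless symmetric (BMS) channels under successive cancellation (SC) decoding. A popular way to strengthen this decoder is to run it on several copies of the received word, each permuted by an automorphism of the code, and to keep the best output. Every polar code is invariant under the lower-triangular affine maps \cite{bardet}, but these all lead to the same output \cite{aed}. The remaining affine automorphisms are described by a list of diagonal block sizes \cite{geiselhart,li}, and many different decoders are available only if these blocks are nontrivial.

For a given information set, the picture is well understood. The SC-equivalent affine automorphisms were classified by Pillet et al.\ \cite{pillet} and Ye et al.\ \cite{ye}, and Ma and Yan \cite{mayan} studied the non-affine ones. Less is known about the information sets that Arikan's rule actually selects. Large blocks appear if the length is fixed and the design channel becomes almost perfect, since the construction then approaches the Reed--Muller (RM) rule \cite{polarrm,geiselhart}. For a fixed channel and growing length $n=2^m$, the strongest result we know is that of Ivanov and Urbanke \cite{iu}: at rate equal to capacity, no block grows with $m$. This suggests that minimizing the SC error probability is in itself incompatible with large blocks.

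In this paper, we show that the answer depends on the dimension. For every fixed channel with capacity in $(0,1)$, Arikan's rule produces blocks of size linear in $m$ at suitable dimensions as large as $n^{0.883}$. So the theorem of \cite{iu} cannot be extended to that range. For almost every channel in the three standard families, we show that it does extend to every dimension between $n^{0.919}$ and $Rn$, for any fixed $R$ below capacity.

If the code is specified by a target error probability, both sides hold for all channels with capacity in $(0,1)$. Keep the bits whose error probability is at most $2^{-n^\beta}$. For almost every $\beta\in(0,1)$, the blocks stay bounded if $\beta<2/3$, and one of them has size linear in $m$ if $\beta>0.699$.

Our starting point is the familiar fact that the two polar transforms roughly double and decrement the negative logarithm of a small Bhattacharyya parameter \cite{at,hmtu}. Those works use it to estimate this logarithm up to a factor $n^{o(1)}$. We need additive control, because the blocks turn out to be governed by its binary digits.

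\section{Background}

\subsection{Polar codes}
Throughout, $W$ is a fixed BMS channel with $0<I(W)<1$, $\log$ has base two, and $h$ is the binary entropy function. The integer $m$ is sufficiently large. Implied constants depend only on $W$ and on the parameters declared fixed.

For a word $b$ over $\{-,+\}$, let $|b|$ be its length and $w(b)$ its number of pluses. The synthetic channel $W^b$ results from applying the transforms $b_1,b_2,\dots$ in this order. A set $\mathcal I\subseteq\{-,+\}^m$ of \emph{information words} defines the code spanned by the evaluation vectors of the monomials $\prod_{i:b_i=-}x_i$, $b\in\mathcal I$. The other words are \emph{frozen}. The \emph{constituent code} at a prefix $a$ has information set $\{c:ac\in\mathcal I\}$.

Replacing $\mi$ by $\pl$, or $\mi\pl$ by $\pl\mi$, upgrades a synthetic channel \cite{bardet,schurch}. A code is \emph{decreasing} if $\mathcal I$ is closed under these replacements.

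Let $P_e(V)$ and $Z(V)$ be the bit error probability and the Bhattacharyya parameter of a channel $V$, and put
$$E(V)=-\log P_e(V),\qquad L(V)=-\log Z(V).$$
A \emph{polar code} of dimension $k$ takes the $k$ words with the largest $E(W^b)$, with ties broken so that the code is decreasing. Its \emph{threshold} is the $k$th largest value. We write $\mathcal C(T)$ for the polar code with $\mathcal I=\{b:E(W^b)\ge T\}$.

\subsection{Automorphisms and SC decoding}
An affine automorphism is a map $\mathbf x\mapsto\mathbf A\mathbf x+\mathbf b$ that permutes the coordinates $\mathbb F_2^m$ and preserves the code. View the SC decoder as a function of the vector of log-likelihood ratios (LLRs). An automorphism $\pi$ yields the decoder $\pi^{-1}\circ\mathrm{SC}\circ\pi$, and $\pi$ is \emph{absorbed} if this function equals $\mathrm{SC}$. The number of different decoders that a group yields is the index of its absorbed subgroup.

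\subsection{Channel parameters}
A BMS channel $V$ is a mixture of binary symmetric channels with a random LLR magnitude $\ell\in[0,\infty]$. Set $z=1/\cosh(\ell/2)$ and $p=ze^{-\ell/2}/2$, so that $Z=\Ex z$ and $P_e=\Ex p$. Subscripts $1,2$ denote independent copies. The variables of $V^-$ are
$$z_-=\sqrt{z_1^2+z_2^2-z_1^2z_2^2},\qquad
\ell_-=\ln\frac{1+e^{\ell_1+\ell_2}}{e^{\ell_1}+e^{\ell_2}}.$$
We have $Z(V^+)=Z^2$ and
\begin{equation}\label{eq:z}
Z\sqrt{2-Z^2}\le Z(V^-)\le2Z-Z^2,
\end{equation}
with equality on the right only for erasure channels \cite{arikan,mhu}. So a plus doubles $L$ and a minus lowers it by at most one. Define
$$D(c)=\sum_{i:\,c_i=-}2^{w(c_{i+1}c_{i+2}\dots)}\le|c|\,2^{w(c)}.$$
By induction,
\begin{equation}\label{eq:crude}
2^{w(c)}L(V)-D(c)\le L(V^c)\le2^{w(c)}L(V).
\end{equation}

Let $\nu_V$ be the law of the signed LLR $x$ under input $0$, reweighted by $e^{-x/2}/Z$. It is a symmetric probability measure on $\mathbb R$. For even $\varphi$ we have $\nu_V(\varphi)=\Ex[z\varphi(\ell)]/Z$, where outcomes with $z=0$ contribute nothing. Moreover,
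\begin{equation}\label{eq:tilt}
\nu_{V^+}=\nu_V*\nu_V,\qquad P_e(V)=\tfrac12Z(V)\,\nu_V(e^{-|x|/2}).
\end{equation}

We use two results on the speed of polarization. First, if $R<I(W)$, at least $Rn$ words of length $m$ have $L(W^b)\ge n^{1/3}$ \cite{at}. Second, for some $\alpha\in(0,1)$, the average of $(Z(W^a)(1-Z(W^a)))^\alpha$ over the words of length $t$ is $O(2^{-t/4.714})$ \cite[Lemma 6 and the proofs of Theorems 1 and 2]{mhu}. Hence, with $\lambda=2^{1-1/4.714}$ and any fixed $A>0$,
\begin{equation}\label{eq:scaling}
\#\{a:|a|=t,\ A/2\le L(W^a)\le A\}=O(\lambda^t).
\end{equation}

\section{When polar codes have many affine automorphisms}

\subsection{Known automorphisms of polar codes}
Given a decreasing code, divide $\{1,\dots,m\}$ into intervals, called \emph{blocks}, as follows. Positions $i$ and $i+1$ share a block if and only if exchanging these two letters preserves $\mathcal I$. List the block sizes $\mathbf s=(s_0,s_1,\dots)$ starting from the end of the word. Then the affine automorphism group is $BLTA(\mathbf s,m)$, the group of affine maps whose matrix is block lower-triangular with these diagonal blocks, the variables being ordered $x_m,\dots,x_1$. One inclusion is due to Geiselhart et al.\ \cite{geiselhart} and the other to Li et al.\ \cite{li}. We abbreviate
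$$B_s=BLTA((s,1,\dots,1),m).$$
The lower-triangular group $B_1$ has index $\prod_{i=1}^s(2^i-1)$ in $B_s$.

Ye et al.\ \cite[Theorem 2 and Algorithm 1]{ye} give the following necessary condition for absorption. Suppose that the finest block lower-triangular structure of the matrix of an absorbed automorphism is $(t_0,\dots,t_i,1,\dots,1)$ with $t_i\ge2$. Put $d=t_0+\dots+t_i$. Then in each constituent code of length $2^d$, either all frozen words begin with $\mi^{t_i}$ or all information words begin with $\pl^{t_i}$.

\subsection{New bounds on the size of the automorphism group}
Define
$$\kappa=1+\frac{\log\lambda}{\log\frac{2\lambda}{1+\lambda}}<3.312.$$
Then $h(1/\kappa)>0.883$ and $1-1/\kappa<0.699$, whereas $h(1/3)<0.919$. Call a code \emph{$s$-rich} if it is invariant under $B_s$ and this group yields at least $2^{s^2/2}$ different SC decoders.

\begin{thm}[Many automorphisms at low rate]\label{thm:many}
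Let $W$ be a BMS channel with $0<I(W)<1$. Fix $\sigma\in(0,1)$ and put $s=\lfloor\sigma m\rfloor$.
\begin{enumerate}
\item[(a)] Fix $0<\rho<(1-\sigma)/\kappa$. For every sequence $k=n^{h(\rho)+o(1)}$ there are dimensions $k'$ with $(1-n^{-\Omega(1)})k\le k'\le k$ such that the polar code of dimension $k'$ is $s$-rich for all large $m$.
\item[(b)] For almost every $\rho\in(0,(1-\sigma)/\kappa)$, the code $\mathcal C(n^{1-\rho})$ is $s$-rich for all large $m$.
\end{enumerate}
\end{thm}

To obtain a converse that covers every dimension, we impose an arithmetic condition on the channel. A real number $\xi$ is normal in base two if the sequence $2^l\xi$ is equidistributed modulo one. Almost every real number is normal \cite{kn}.

\begin{defn}
The channel $W$ is \emph{normal} if the numbers $L(W^{\pl^u\mi^j})-L(W^{\pl^u\mi^{j'}})$ are normal in base two for all $u\ge0$ and $0\le j<j'$.
\end{defn}

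Lemma \ref{lm:normal} shows that almost all erasure, binary symmetric and Gaussian channels are normal. Let $s(\mathcal C)$ be the least $s$ such that $B_s$ contains all affine automorphisms of $\mathcal C$. It bounds the size of every block.

\begin{thm}[Converse]\label{thm:few}
Let $W$ be a BMS channel with $0<I(W)<1$.
\begin{enumerate}
\item[(a)] Let $W$ be normal and fix $0<\rho\le1/3$. Polar codes of dimension $n^{h(\rho)+o(1)}$ have $s(\mathcal C)\le(1-3\rho+o(1))m$.
\item[(b)] Let $W$ be normal and fix $\gamma>h(1/3)$ and $R<I(W)$. For all large $m$, every polar code of dimension $k\in[n^\gamma,Rn]$ has $s(\mathcal C)\le5$.
\item[(c)] Let $W$ be normal or not. For almost every $\rho\in(0,1)$ and all large $m$, the code $\mathcal C=\mathcal C(n^{1-\rho})$ has $s(\mathcal C)\le(1-3\rho+o(1))m$ if $\rho<1/3$, and $s(\mathcal C)\le5$ if $\rho>1/3$.
\end{enumerate}
\end{thm}

\begin{ex}
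Dimension $\sqrt n$ corresponds to $\rho\approx0.11003$. For every $W$ as above, some polar codes of dimension $(1-o(1))\sqrt n$ have a block of size at least $0.635m$. If $W$ is normal, long polar codes of such dimension have no block larger than $0.670m$.
\end{ex}

The idea behind both theorems is the following. Once a prefix $a$ has made the channel reliable, $E(W^{ac})$ equals an offset minus $D(c)$, up to a small error. Each plus of $c$ provides one binary digit of $D(c)$, and each nonzero digit costs a minus. With $r$ minuses, one can match about $2r$ digits of a typical threshold, which takes $3r$ letters. No word gets closer than that, so the order of the remaining letters does not matter. The constant $3$ grows to $\kappa$ in Theorem \ref{thm:many} because many offsets are available.

We first prove the formula for $E(W^{ac})$ and then count the offsets.

\begin{lm}\label{lm:el}
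If $|b|\le m$, then $0\le E(W^b)-L(W^b)\le2m$.
\end{lm}
\begin{proof}
The lower bound follows from $p\le z/2$. For any $V$,
$$P_e(V^+)=\Ex\min(p_1,p_2)=\int_0^{1/2}\Pr(p>x)^2dx.$$
Split $\Ex\sqrt p=\int_0^{1/2}\Pr(p>x)\,dx/(2\sqrt x)$ at $x=Z^2/16$ and apply Cauchy--Schwarz to the upper part:
$$Z/2\le\Ex\sqrt p\le Z/4+\tfrac12\sqrt{P_e(V^+)\ln(8/Z^2)}.$$
Thus $U=V^+$ satisfies $E(U)-L(U)\le2+\log(3+L(U))$. If $b=b'\pl\mi^j$ and $U=W^{b'+}$, this is at most $m-j+O(1)$. The last $j$ minuses do not raise $E$, and they lower $L$ by at most $j$. If $b$ has no plus, then $E(W^b)\le E(W)$.
\end{proof}

The error made at a minus step is measured by
$$q(V)=\frac{\Ex\min(z_1,z_2)}{2Z(V)}\le\frac12.$$
Let $\Delta(\nu,\nu')$ be the supremum of $|\nu(\varphi)-\nu'(\varphi)|$ over $1$-Lipschitz functions with $|\varphi|\le1$. Note that $\Delta(\nu*\nu,\nu'*\nu')\le2\Delta(\nu,\nu')$.

\begin{lm}\label{lm:step}
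We have $0\le L(V^-)-L(V)+1\le2q(V)$ and $\Delta(\nu_{V^-},\nu_V)\le5q(V)$.
\end{lm}
\begin{proof}
From $\max(z_1,z_2)\le z_-\le z_1+z_2$ we get $2Z(1-q)\le Z(V^-)\le2Z$. This gives the first claim, since $-\log(1-q)\le2q$.

By symmetry, it suffices to test even functions $\varphi$. If $z_1\ge z_2>0$, then
$$0\le\ell_1-\ell_-\le e^{\ell_1-\ell_2}\le e^{(\ell_1-\ell_2)/2}\le2z_2/z_1$$
and $0\le z_--z_1\le z_2$. Hence
$$|z_-\varphi(\ell_-)-z_1\varphi(\ell_1)-z_2\varphi(\ell_2)|\le4\min(z_1,z_2),$$
which also holds if $z_2=0$. Taking expectations gives $|Z(V^-)\nu_{V^-}(\varphi)-2Z\nu_V(\varphi)|\le8Zq$. Replacing $Z(V^-)$ by $2Z$ costs at most $2Zq$.
\end{proof}

\begin{lm}\label{lm:q}
(i) If $L(V)\ge8m$ and $|c|<m$, then $q(V^c)\le(3/4)^{2^{w(c)}}$.

(ii) For each $\alpha>0$ there is $\alpha'>0$ such that $L(V)\le1/\alpha$ and $L(V^c)\ge\alpha2^{w(c)}$ imply $q(V^c)\le2^{-\alpha'2^{w(c)}}$.
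\end{lm}
\begin{proof}
For $0<\eta<1$, put
$$G(V)=\nu_V(e^{\eta x/2})=\Ex[z\psi(z)]/Z,$$
where $\psi(z)=\cosh(\eta\ell/2)$ decreases in $z$. By \eqref{eq:tilt}, $G(V^+)=G(V)^2$.

We claim that $G(V^-)\le G(V)$. For $z_1>0$, the function $\chi(z_1,z_2)=z_1(1-z_2^2/2)/z_-$ is nondecreasing in $z_1$. Set $\chi(0,z_2)=0$. Then $z_-=z_1\chi(z_1,z_2)+z_2\chi(z_2,z_1)$. Let $\bar\chi(z_1)$ be the average of $\chi$ over $z_2$. Since $z_-\ge z_1$,
\begin{align*}
\Ex[z_-\psi(z_-)]&\le2\Ex[z\bar\chi(z)\psi(z)]\\
&\le2\Ex[z\bar\chi(z)]\,G(V)=Z(V^-)G(V).
\end{align*}
The second step is Chebyshev's inequality for oppositely monotone functions, under the law of $z$ reweighted by $z/Z$. The claim follows.

Next, $\min(z_1,z_2)\le z_1^{1-\eta}z_2^\eta$, $\Ex z^\eta\le Z^\eta$ and $z^{-\eta}\le2\psi(z)$. Together these give $q\le GZ^\eta$ for every channel, so
\begin{equation}\label{eq:q}
q(V^c)\le G(V)^{2^{w(c)}}Z(V^c)^\eta.
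\end{equation}

For (i), take $\eta=1/(4m)$. From $\psi(z)\le(1+(2/z)^\eta)/2$ and Jensen's inequality, $G(V)\le(1+(2/Z)^\eta)/2$. Hence
$$G(V)(2^{m-1}Z)^\eta\le2^{1/4}(1+Z^\eta)/2\le2^{1/4}\cdot\tfrac58<\tfrac34.$$
By \eqref{eq:crude}, $Z(V^c)\le(2^{m-1}Z)^{2^{w(c)}}$, and \eqref{eq:q} gives (i).

For (ii), the inequality $\cosh(\eta x)-1\le\eta^2(\cosh x-1)$ gives $G(V)\le1+\eta^2/Z$. Apply \eqref{eq:q} with $\eta$ so small that $(1+\eta^22^{1/\alpha})2^{-\alpha\eta}<1$.
\end{proof}

\begin{defn}
A word $a$ is \emph{settled} if $q(W^{ac})\le2^{-5m}$ whenever $|ac|\le m$.
\end{defn}

\begin{lm}\label{lm:lin}
If $a$ is settled, $|ac|\le m$ and $w=w(c)$, then
$$\big|E(W^{ac})-E(W^{a\pl^w})+D(c)\big|<1/4.$$
\end{lm}
\begin{proof}
Along the prefixes $c'$ of $c$, consider the two errors
\begin{gather*}
|L(W^{ac'})-L(W^{a\pl^{w(c')}})+D(c')|,\\
\Delta\big(\nu_{W^{ac'}},\nu_{W^{a\pl^{w(c')}}}\big).
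\end{gather*}
Both start at zero. A plus at most doubles them, and a minus adds at most $5\cdot2^{-5m}$ by Lemma \ref{lm:step}. So both end at most $5m2^{-4m}$. By Lemma \ref{lm:el}, the factor $\nu(e^{-|x|/2})$ in \eqref{eq:tilt} is at least $2^{-2m}$ for both channels. The error in $E$ is therefore $O(m2^{-2m})$.
\end{proof}

\begin{lm}\label{lm:prefix}
There is a set $S$ of nonempty settled words with the following properties.

(i) Each word $b$ of length $m$ with $L(W^b)>m^3$ factors as $b=ac$ with $a\in S$ and $m2^{w(c)}\le L(W^b)\le m^32^{w(c)}$.

(ii) Uniformly in $t$, at most $\lambda^t2^{o(m)}$ words of $S$ have length $t$.
\end{lm}
\begin{proof}
Let $S$ consist of the words $a=a'c'$ of length at most $m$ in which $a'$ is the shortest prefix with $L(W^{a'})\ge8m$, and $c'$ has exactly $\lceil\log(13m)\rceil$ pluses and ends with one. These words are settled by Lemma \ref{lm:q}(i), because $(3/4)^{13}<2^{-5}$. Since $L(W^{a'})<16m$, inequality \eqref{eq:crude} gives $2m\le L(W^a)\le m^3$. It also shows that $L$ cannot exceed $m^3$ before such a prefix is complete. One more use of \eqref{eq:crude} gives (i).

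For (ii), fix $A>\max(6,L(W))$. Let $a''$ be the longest prefix of $a\in S$ with $L(W^{a''})\le A$. The next letter is a plus, so $L(W^{a''})>A/2$. By \eqref{eq:scaling}, there are $O(\lambda^t)$ choices of $a''$ of length at most $t$. In the rest of $a$, each plus raises $\log L$ by one, and each minus lowers it by at most $\log(1+1/A)\le2/A$. So the rest has at most $3\log m+2m/A\le3m/A$ pluses, which leaves at most $2^{mh(3/A)}$ choices. Since $A$ can be arbitrarily large, (ii) follows.
\end{proof}

The next lemma converts between thresholds and dimensions.

\begin{lm}\label{lm:dim}
Fix $\rho,\tau\in(0,1/2)$ and let $T=n^{1-\rho+o(1)}$. Then $\dim\mathcal C(T)=n^{h(\rho)+o(1)}$. Moreover, at most $n^{h(\rho)-\tau\log(1+\rho)+o(1)}$ words of length $m$ satisfy $T\le E(W^b)\le(1+n^{-\tau})T$.
\end{lm}
\begin{proof}
By \eqref{eq:crude} and Lemma \ref{lm:el}, each information word has at least $(1-\rho-o(1))m$ pluses. Conversely, $\pl^uc$ is an information word if $u=\lceil\log(2m/L(W))\rceil$ and $w(c)=\lceil\log T\rceil$. Counting both kinds of words gives the dimension.

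Factor a word in the given window as $ac$ by Lemma \ref{lm:prefix}. Fix $a$, of length $t$, and fix $w=w(c)=(1-\rho+o(1))m$. By Lemma \ref{lm:lin}, $\lfloor D(c)/2^g\rfloor$ takes at most two values, for some integer $g=w-\tau m+o(m)$.

Encode $c$ by $(y_0,\dots,y_w)$, where $y_i$ counts the minuses followed by exactly $i$ pluses. Then $D(c)=\sum_iy_i2^i$. For $i\ge g$, the parity of $y_i$ is determined by $\lfloor D(c)/2^g\rfloor$ and $y_0,\dots,y_{i-1}$. So the sum of $\rho^{y_0+\dots+y_w}$ over the possible $c$ is at most
$$2(1-\rho)^{-g}(1-\rho^2)^{-(w+1-g)}.$$
Each term equals $\rho^{m-t-w}$. Hence there are at most $\rho^tn^{h(\rho)-\tau\log(1+\rho)+o(1)}$ words $c$. Sum over $w$, $t$ and the at most $2^t$ prefixes $a$, using $2\rho<1$.
\end{proof}

In particular, for $0<\rho<1/2$, a polar code of dimension $n^{h(\rho)+o(1)}$ has threshold $n^{1-\rho+o(1)}$.

\subsection{Proof of Theorem \ref{thm:many}}
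For an integer $r$, let $J_r=[2^{m-r},2^{m-r+1}]$. Call $T$ \emph{isolated} if $|E(W^b)-T|>3m2^s$ for all words $b$ of length $m$.

\begin{lm}\label{lm:gap}
Fix $\epsilon>0$, and let $r\ge\epsilon m$ and $s+\kappa r\le(1-\epsilon)m$. All but a fraction $2^{-\Omega(m)}$ of the points $T\in J_r$ are isolated. For each isolated $T\in J_r$, the code $\mathcal C(T)$ is $s$-rich.
\end{lm}
\begin{proof}
Suppose that $T\in J_r$ and $|E(W^b)-T|\le3m2^s$. Then $2^{m-r-1}\le L(W^b)\le2^{m-r+2}$. Write $b=ac$ as in Lemma \ref{lm:prefix}, with $t=|a|$ and $w=w(c)$. That lemma shows that $D(c)<m2^w\le2^{m-r+2}$, and that $c$ has at most $r'-t$ minuses, where $r'=r+1+3\log m$.

A sum of $j$ powers of two has at most $j$ nonzero binary digits. So $Y=\lfloor D(c)/2^s\rfloor$ has at most $d=m-r-s+2$ digits, and at most $r'-t$ of them are nonzero. The number of such integers is
$$\sum_{j\le r'-t}\binom dj\le\lambda^{r'-t}(1+1/\lambda)^d.$$
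By Lemma \ref{lm:lin}, $T$ lies within $4m2^s$ of $E(W^{a\pl^w})-2^sY$. By Lemma \ref{lm:prefix}(ii), there are at most $2^{o(m)}\lambda^r(1+1/\lambda)^d$ triples $(a,w,Y)$. The fraction of $J_r$ that is not isolated is thus at most
$$2^{o(m)}\lambda^r\Big(\frac{1+\lambda}{2\lambda}\Big)^{d}
=2^{o(m)}\Big(\frac{1+\lambda}{2\lambda}\Big)^{m-s-\kappa r}=2^{-\Omega(m)}.$$

Now let $T\in J_r$ be isolated. By \eqref{eq:crude} and Lemma \ref{lm:el}, permuting the last $s$ letters of a word changes $E$ by at most $s2^s+2m\le3m2^s$. It therefore preserves the information set, and $\mathcal C(T)$ is invariant under $B_s$.

To count decoders, consider the words $b=\pl^{m-s-j}\mi^jc$ with $|c|=s$. They have $D(b)\le m2^s$. If $b$ has $v$ minuses in total, then
$$-m2^s\le E(W^b)-2^{m-v}L(W)\le2m.$$
Since $T$ is isolated, whether $b$ is an information word depends only on $v$. As the code is decreasing, the condition has the form $v\le v_0$, and the display gives $v_0=r+O(1)$. Taking $j=v_0-1\in[0,m-s]$, we find the constituent code $RM(1,s)$. Extending the prefix by pluses, we find $RM(1,d)$ for every $d\le s$.

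For $d\ge3$, the code $RM(1,d)$ has a frozen word that begins with a plus and an information word that begins with a minus. By the condition of Ye et al., every absorbed element of $B_s$ lies in $B_2$. So $B_s$ yields at least $\prod_{i=3}^s(2^i-1)\ge2^{s^2/2}$ decoders.
\end{proof}

For part (a), let $T_0=n^{1-\rho+o(1)}$ be the threshold at dimension $k$. By Lemma \ref{lm:gap}, the non-isolated points of $[T_0,2T_0]$ have measure less than $n^{-\tau}T_0$, for some fixed $\tau\in(0,1/2)$. So there is an isolated $T\in(T_0,(1+n^{-\tau})T_0]$. Put $k'=\dim\mathcal C(T)$. This polar code is $s$-rich, and Lemma \ref{lm:dim} gives $0\le k-k'\le kn^{-\Omega(1)}$.

For part (b), restrict $\rho$ to a compact subinterval of $(0,(1-\sigma)/\kappa)$. The derivative of $\rho\mapsto n^{1-\rho}$ varies by a factor of at most two over the preimage of each $J_r$. Hence the values of $\rho$ that fail at a given $m$ have measure $2^{-\Omega(m)}$. The Borel--Cantelli lemma completes the proof.\hfill$\square$

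\subsection{Proof of Theorem \ref{thm:few}}
We first check that normal channels are typical.

\begin{lm}\label{lm:normal}
The binary erasure, binary symmetric and binary-input Gaussian channels are normal for almost every value of their noise parameter.
\end{lm}
\begin{proof}
Each $Z(W^b)$ is real-analytic in the parameter. For the first two families it is a polynomial, or a finite sum of square roots of positive polynomials. For Gaussian noise of variance $v$, divide the outputs by $v$. Then $Z(W^b)=C(v)\int e^{-v\|x\|^2/2}F(x)\,dx$, where $C$ is analytic, and $F$ is independent of $v$ and grows at most exponentially.

Each difference in the definition of normality is positive and at most $2^uL(W)$, which tends to zero as the channel becomes useless. It is thus a nonconstant analytic function of the parameter, and preimages of null sets under it are null. There are countably many such differences.
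\end{proof}

From now on, fix a small $\epsilon>0$ and let $T\in J_r$ with $\epsilon m\le r\le(1-\epsilon)m$. Say that $T$ \emph{splits} position $i$ if there are words $a,c$, of lengths $i-1$ and $m-i-1$, with
$$E(W^{a\pl\mi c})>T>E(W^{a\mi\pl c}).$$
Then $i$ and $i+1$ lie in different blocks, both for $\mathcal C(T)$ and for any polar code with threshold $T$. For the early positions we borrow from \cite{iu} the idea of using an unpolarized channel at the level in question.

\begin{lm}\label{lm:early}
Every $T\in J_r$ splits every position $i\le r/2$.
\end{lm}
\begin{proof}
Build $a$ letter by letter, appending a minus if the current $L$ exceeds $2$ and a plus otherwise. Then $V=W^a$ satisfies
$$\min(1,L(W))\le L(V)\le\max(4,L(W)).$$
Put $V_1=V^{\pl\mi}$ and $V_2=V^{\mi\pl}$. By \eqref{eq:z},
$$Z(V_1)\le2Z(V)^2-Z(V)^4\le Z(V_2).$$
The first inequality is strict unless $V^+$, and hence $V$, is an erasure channel. In that case the second is strict. Both $Z(V_1)$ and $Z(V_2)$ are weakly continuous in the law of $z$, and the laws on $[0,1]$ with $L$ in the above range form a compact set. So for some $\alpha>0$ depending only on $W$,
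$$L(V_2)+\alpha\le L(V_1)\le1/\alpha.$$

Take a large constant $u$. Write $T=2^w\theta$ with $w$ an integer and $2^{u-2}L(V_1)<\theta\le2^{u-1}L(V_1)$. Put $j=\lfloor2^uL(V_1)-\theta\rfloor-1$. Then $L(V_1^{\pl^u\mi^j})\ge\theta+1$.

We claim that $L(V_2^{\pl^u\mi^j})\le\theta-1$. Otherwise $L$ exceeds $\theta-1\ge\alpha2^{u-3}$ throughout these $j$ minus steps. Lemma \ref{lm:q}(ii), with $\alpha/8$, and Lemma \ref{lm:step} then give
\begin{align*}
L(V_2^{\pl^u\mi^j})&\le2^uL(V_2)-j+2j2^{-\alpha'2^u}\\
&\le\theta+3-\alpha2^u,
\end{align*}
a contradiction for large $u$.

Let $c=\pl^u\mi^j\pl^w\mi^f$, with $f$ chosen to give total length $m$. Here $f\ge0$ because $w=m-r+O(1)$ and $i\le r/2$. By \eqref{eq:crude} and Lemma \ref{lm:el}, $E(V_1^c)\ge T+2^w-m>T$ and $E(V_2^c)\le T-2^w+2m<T$.
\end{proof}

For the later positions we need an offset relative to which about half of the digits of $T$ vanish. Fix a power of two $\delta\le\epsilon/20$. Take large constants $N=N(\delta)$ and $K=K(W)$, specified below. Then take a constant $u$ with
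\begin{equation}\label{eq:u}
2^{u-1}L(W)\ge N+1,\qquad 2K(N+2)\le\delta2^u.
\end{equation}
By \eqref{eq:z}, the numbers $\xi_j=L(W^{\pl^u\mi^j})$ decrease from $\xi_0=2^uL(W)$ to zero, in steps of at most one. Write $T=2^w\theta$ with $w$ an integer and $\xi_0/4<\theta\le\xi_0/2$, so that $w=m-r+O(1)$.

Call $j$ a \emph{candidate} if $1\le\xi_j-\theta\le N+1$. There are at least $N$ candidates, and they lie in a finite set that does not depend on $m$ or $T$. Call an integer $l\ge0$ \emph{safe} for $j$ if the fractional part of $2^l(\xi_j-\theta)$ lies in $[\delta,1/2-\delta)$. Call $T$ \emph{regular} if, for each integer $d\in[\delta m,m]$, some candidate has at least $(1/2-3\delta)d$ safe integers $l<d$.

\begin{lm}\label{lm:regular}
All but a fraction $2^{-\Omega(m)}$ of the points of $J_r$ are regular. If $W$ is normal, all of them are.
\end{lm}
\begin{proof}
Fix $j$ and let $\theta$ be uniform on an interval of length one. Whether $l$ is safe depends on $\log(1/\delta)$ consecutive binary digits of $\xi_j-\theta$, and it happens with probability $1/2-2\delta$. Apply Hoeffding's inequality to each residue class of $l$ modulo $\log(1/\delta)$. A union bound over $d$, the finitely many $j$ and finitely many unit intervals gives the first claim.

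Now let $W$ be normal, and write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. Choose a real trigonometric polynomial $P$ that lies below the indicator of $[\delta,1/2-\delta)$ modulo one and has mean at least $1/2-5\delta/2$. Take $N$ candidates. For each nonzero frequency $f$ of $P$,
\begin{multline*}
\frac1d\sum_{l<d}\Big|\frac1N\sum_j\mathbf e\big(f2^l(\xi_j-\theta)\big)\Big|^2\\
=\frac1{N^2}\sum_{j,j'}\frac1d\sum_{l<d}\mathbf e\big(f2^l(\xi_j-\xi_{j'})\big)=\frac1N+o(1).
\end{multline*}
The last step uses normality. It is uniform in $T$, because $\theta$ has cancelled. By Cauchy--Schwarz, the average of $P(2^l(\xi_j-\theta))$ over $l$ and $j$ is at least $1/2-5\delta/2-C_P(N^{-1/2}+o(1))$, where $C_P$ is the sum of the absolute values of the coefficients of $P$. Choose $N>(2C_P/\delta)^2$. The average then exceeds $1/2-3\delta$, so some candidate has enough safe integers.
\end{proof}

\begin{lm}\label{lm:late}
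A regular $T\in J_r$ splits every position $i$ with $r/2\le i\le\min(3r-\epsilon m,\,m-5)$.
\end{lm}
\begin{proof}
Put
\begin{gather*}
d=\min(\lfloor2i/3-4\delta m\rfloor,\,w-3),\\
g=w-1-d,\qquad f=m-i-1-g.
\end{gather*}
Then $\delta m\le d\le m$ and $g\ge2$. Also $f\ge2$: if $d=w-3$, then $f=m-i-3$, and otherwise $f\ge r-i/3-4\delta m-O(1)=\Omega(m)$.

Let $j$ be the candidate that regularity provides for $d$. Put $a=\pl^u\mi^j\pl^v$, where $u+v=\lceil\log(Km)\rceil$. If $K\ge8/L(W)$, then \eqref{eq:crude} gives, for $|ac|\le m$,
$$L(W^{ac})\ge2^{w(c)}(2^v\xi_j-m)\ge2^{w(ac)}L(W)/8.$$
By Lemma \ref{lm:q}(ii), $q(W^{ac})\le2^{-\alpha'Km}$, with $\alpha'$ depending only on $W$. So $a$ is settled if we also take $K\ge5/\alpha'$. By Lemma \ref{lm:el},
$$X:=E(W^{a\pl^{w-v}})-T=2^w(\xi_j-\theta)+O(m).$$

We look for a word $b=ac$ of length $m$ with
$$c=c'\,\pl\mi\,\mi^y\pl^g\mi^{f-y},\qquad y\in\{0,1,2\},$$
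where $c'$ has $d-v$ pluses and $M=i-d-u-j-1$ minuses. Then $|ac'|=i-1$, $w(c)=w-v$, and
$$D(c)=2^{g+1}D(c')+2^g+f+y(2^g-1).$$
Exchanging letters $i$ and $i+1$ of $b$ adds $2^g$ to $D(c)$. By Lemma \ref{lm:lin}, it suffices to achieve
\begin{equation}\label{eq:target}
1/2\le X-D(c)\le2^g-1/2.
\end{equation}
Define
$$Y=\Big\lfloor\frac{X-2^g-f-1/2}{2^{g+1}}\Big\rfloor=2^d(\xi_j-\theta)+O(m).$$
If $D(c')=Y$, then $y=0$ gives $X-D(c)\in[1/2,2^{g+1}+1/2)$. Since $3(2^g-1)\ge2^{g+1}$, one of $y=0,1,2$ then satisfies \eqref{eq:target}.

It remains to find $c'$ with $D(c')=Y$. That is, we must write $Y$ as a sum of exactly $M$ terms from $\{1,2,4,\dots,2^{d-v}\}$. For each safe $l\le d-2\log m$, the number
$$Y/2^{d-l}=2^l(\xi_j-\theta)+O(1/m)$$
has fractional part below $1/2$, so the digit of $Y$ of weight $2^{d-l-1}$ vanishes. Hence at most $(1/2+3\delta)d+2\log m$ of the lowest $d$ digits of $Y$ are nonzero. By \eqref{eq:u}, we also have $\lfloor Y/2^{d-v}\rfloor\le(N+2)2^v\le\delta m$. Thus $Y$ is a sum of at most $d/2+5\delta m$ allowed terms.

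On the other hand, $i\ge3d/2+6\delta m$ gives $M\ge d/2+5\delta m$, and $Y\ge2^d-O(m)>M$. Replacing a term larger than one by its two halves raises the number of terms by one. We can therefore reach exactly $M$ terms.
\end{proof}

By Lemmas \ref{lm:early} and \ref{lm:late}, if $T\in J_r$ is regular, then $\mathcal C(T)$ and every polar code with threshold $T$ satisfy
\begin{equation}\label{eq:upper}
s(\mathcal C)\le\max(5,\ m-3r+\epsilon m+1).
\end{equation}
In parts (a) and (b), every threshold under consideration is regular by Lemma \ref{lm:regular}. For (a), Lemma \ref{lm:dim} gives $r=(\rho+o(1))m$, and we let $\epsilon$ tend to zero in \eqref{eq:upper}.

For (b), choose $\rho_0\in(1/3,1/2)$ with $h(\rho_0)<\gamma$. Since $k\ge n^\gamma$, Lemma \ref{lm:dim} gives $T\le n^{1-\rho_0}$. Since $k\le Rn$, the result of \cite{at} gives $T\ge n^{1/3}$. So $\rho_0m\le r\le2m/3+1$, and the right side of \eqref{eq:upper} equals $5$ for small $\epsilon$.

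For (c), the first claim of Lemma \ref{lm:regular} and the Borel--Cantelli argument used for Theorem \ref{thm:many}(b) show that, for almost every $\rho\in[2\epsilon,1-2\epsilon]$, the threshold $n^{1-\rho}$ is regular for all large $m$. Apply \eqref{eq:upper} along a sequence $\epsilon\to0$.\hfill$\square$

\section{Conclusion}
We have shown that Arikan's construction for a fixed channel can produce a diagonal block that contains a constant fraction of all variables, and with it superpolynomially many different SC decoders. For a normal channel and rates bounded below capacity, the largest exponent $\gamma$ at which growing blocks occur in dimension $n^{\gamma+o(1)}$ lies between $0.883$ and $0.919$.

We have not determined this exponent exactly. Any smaller value of $\lambda$ in \eqref{eq:scaling} would raise the lower bound, so the answer may involve the scaling exponent of the channel. We also leave open whether normality can be removed from Theorem \ref{thm:few}(a) and (b), and how much the additional decoders lower the block error probability.

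\begin{thebibliography}{99}
\bibitem{arikan} E. Arikan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, pp. 3051--3073, 2009.
\bibitem{bardet} M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 230--234.
\bibitem{aed} M. Geiselhart, A. Elkelesh, M. Ebada, S. Cammerer, and S. ten Brink, ``Automorphism ensemble decoding of Reed--Muller codes,'' \emph{IEEE Trans. Commun.}, 2021, arXiv:2012.07635.
\bibitem{geiselhart} M. Geiselhart, A. Elkelesh, M. Ebada, S. Cammerer, and S. ten Brink, ``On the automorphism group of polar codes,'' in \emph{Proc. IEEE ISIT}, 2021, arXiv:2101.09679.
\bibitem{li} Y. Li, H. Zhang, R. Li, J. Wang, W. Tong, G. Yan, and Z. Ma, ``The complete affine automorphism group of polar codes,'' 2021, arXiv:2103.14215.
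\bibitem{pillet} C. Pillet, V. Bioglio, and I. Land, ``Classification of automorphisms for the decoding of polar codes,'' 2021, arXiv:2110.14438.
\bibitem{ye} Z. Ye, Y. Li, H. Zhang, R. Li, J. Wang, G. Yan, and Z. Ma, ``The complete SC-invariant affine automorphisms of polar codes,'' 2022, arXiv:2201.12714.
\bibitem{mayan} J. Ma and G. Yan, ``On automorphism groups of polar codes,'' 2024, arXiv:2406.10047.
\bibitem{polarrm} M. Mondelli, S. H. Hassani, and R. Urbanke, ``From polar to Reed--Muller codes: A technique to improve the finite-length performance,'' \emph{IEEE Trans. Commun.}, vol. 62, no. 9, pp. 3084--3091, 2014.
\bibitem{iu} K. Ivanov and R. Urbanke, ``Polar codes do not have many affine automorphisms,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2112.12495.
\bibitem{at} E. Arikan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{hmtu} S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' \emph{IEEE Trans. Inf. Theory}, 2013, arXiv:1110.0194.
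\bibitem{schurch} C. Sch\"urch, ``A partial order for the synthesized channels of a polar code,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 220--224.
\bibitem{mhu} M. Mondelli, S. H. Hassani, and R. Urbanke, ``Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors,'' \emph{IEEE Trans. Inf. Theory}, 2016, arXiv:1501.02444.
\bibitem{kn} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}. New York: Wiley, 1974.
\end{thebibliography}

\end{document}
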